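# Searching over Subtask Timings: The Optimal Overlap of Sampled Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Adaptation via Language Optimization (PALO) scores a plan of $K$ subtasks by sampling $N$ ordered partitions of a demonstration and keeping the best fit. We ask how much of the true timing such a search can be guaranteed to recover, and whether the samples should be uniform. Write $b=\log N$ and $h=\log(K/b)$. For large $K$, every horizon $H\ge K$, and $(\log\log K)^3\le b\le K/16$, the best sampling distribution has worst-case overlap
$$\Theta\!\left(\frac{b\,h\,\log\min\{b,h\}}{K}\right).$$
For $N\ge K$, uniform sampling has overlap $\Theta(b/K)$, so it loses a factor of order $h\log h$. We also determine, up to a constant in the exponent, how many monotone functions are needed so that every monotone function agrees with one of them on a prescribed fraction of its domain.

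## 1 Introduction

A language plan lists what a robot should do, but leaves open when each step begins. To check the plan "reach, grasp, lift, place" against a demonstration, one must decide which time steps belong to which instruction. Myers et al. [1] do this in PALO by drawing a large batch of ordered partitions uniformly, scoring them in parallel, and keeping the best.

The batch is drawn before any score is seen, and for a long plan it contains a tiny share of all partitions. A sample earns credit only where it assigns the right subtask to a time step. How much of an unknown timing can $N$ guesses cover?

A natural prediction is that each correctly placed subtask costs a constant number of bits, giving overlap of order $(\log N)/K$. We prove this prediction for uniform sampling. We then show that better distributions exist, and determine their advantage up to constants.

| Sampling distribution | Range of $b=\log N$ | Order of worst-case overlap |
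|---|---|---|
| Uniform | $\log K\le b\le K/16$ | $b/K$ |
| Optimal | $\log K\le b\le K/16$ | $(b/K)\log(K/b)\log\log(K/b)$ |
| Optimal | $(\log\log K)^3\le b\le\log K$ | $(b/K)\log K\log b$ |

The gain comes from monotonicity. A demonstration cannot slow down substantially at every scale, so somewhere its pace is nearly constant over many scales. A guess that matches this pace meets the true timing repeatedly. A schedule built from a critical branching process shows that no larger gain is possible.

## 2 Related Work

Our question connects segmentation search with the study of random monotone paths.

**Sampled segmentations.** The regret bound of [1] charges $1/K+N^{-2/K}$ for sampling partitions. This is $1-\Theta(b/K)$ when $K\le N\le e^{K/16}$, and Theorem 2 confirms that form for the worst-case search error. We do not use the overlap lemma in the appendix of [1], which applies Hoeffding's inequality to dependent indicators. For $K=2$, two uniform partitions have overlap at most $1/4$ with probability tending to $1/16$ as $H\to\infty$, whereas that lemma's bound tends to zero.

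**Unpredictable paths.** Benjamini, Pemantle and Peres [2] used a two-type branching process to build paths that are hard to predict, and related predictability to intersection tails. Häggström and Mossel [3] introduced multiscale random drifts, and Hoffman [4] proved their predictability bounds optimal. Such paths also give lower bounds for detection [5]. Closest to our construction is Korsky's work on lattice paths with few collinear vertices [6]. His dyadic slope field controls intersection moments at scale $\log^2 n$. We borrow the random slopes of [3, 6] and Korsky's use of a private dyadic interval in each gap. We add branching tokens, which bring the scale down to $\log n\log\log n$ against any fixed function.

**Finding a regular scale.** Monotone paths must be nearly straight at some scales. This principle underlies the density increments in [6] and the edit-distance algorithms of Mao and Rubinstein [7]. We use an exponentially tilted version that controls many scales together. The minimax and rejection-sampling steps that turn it into a sampler are standard. To our knowledge, the optimal overlap has not been studied before.

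## 3 Sampling Ordered Partitions

### 3.1 Notation

A *schedule* is a nondecreasing map $u:\{1,\dots,H\}\to\{0,\dots,K-1\}$, whose values we call *labels*. Its level sets $u_k$ form an ordered partition, with empty parts allowed. The overlap of two schedules is
$$\operatorname{ov}(u,v)=\frac1H\sum_k|u_k\cap v_k|=\frac1H\,\#\{t:u(t)=v(t)\}.$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. For subsets of the real line, $|\cdot|$ is Lebesgue measure.

### 3.2 Problem Statement

For a distribution $Q$ on schedules, define
$$V(Q)=\min_u\ \mathbb E_{v_1,\dots,v_N\overset{\text{iid}}{\sim}Q}\ \max_j\operatorname{ov}(u,v_j),\qquad V^*=\sup_QV(Q).$$

This measures the error of PALO's inner search exactly. A plan and a demonstration give a table of normalized losses $e(t,k)\in[0,1]$ and a cost $\mathcal J(v)=H^{-1}\sum_te(t,v(t))$. If $u$ minimizes $\mathcal J$, then $\mathcal J(v)-\mathcal J(u)\le1-\operatorname{ov}(u,v)$. Equality holds for $e(t,k)=\mathbf 1\{k\ne u(t)\}$. Hence the worst expected search error over all tables is $1-V(Q)$.

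### 3.3 Analysis of the Search

Recall that $b=\log N$ and $h=\log(K/b)$. In all three statements, $K$ exceeds an absolute constant.

**Theorem 1.** *If $H\ge K$ and $(\log\log K)^3\le b\le K/16$, then*
$$V^*\asymp\frac{b\,h\,\log\min\{b,h\}}{K}.$$
*The upper bound also holds when the $N$ guesses are dependent or nonmonotone.*

**Theorem 2.** *If $H\ge K$ and $\log K\le b\le K/16$, then $V(\mathrm{Unif})\asymp b/K$.*

**Corollary 3.** *Let $H=K$ and $(\log K)^3/K\le\alpha\le1/16$. The smallest family of schedules such that every schedule has overlap at least $\alpha$ with some member has size*
$$\exp\Theta\!\left(\frac{\alpha K}{\log(1/\alpha)\,\log\log(1/\alpha)}\right).$$

The proofs are in Appendices A–C. Informally, at $i$ scales below a suitably slow interval, a schedule's slope varies by only about $i/h$. That scale contributes about $h/i$ agreements per bit, and $\sum_{i\le h}h/i\asymp h\log h$. When $b<h$, the budget can only locate an interval within about $1/b$ of the slowest slope. The sum then becomes $\sum_{i\le h}(i/h+1/b)^{-1}\asymp h\log b$.

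### 3.4 The Sampler

For large $h$, Theorem 1 is attained by the following sampler. We rescale time to $[0,1)$ and set
$$r=\lfloor\min\{b,h\}^{2/5}\rfloor,\qquad n=\lceil rK/b\rceil,\qquad m=\lceil K/n\rceil.$$

**Algorithm 1** (one sample)

*Require:* the distribution $Q^\circ$ on $n$-label schedules from Lemma A.2.

1. Draw a uniform nondecreasing sequence of $2m$ points from $\{0,\frac1{4m},\dots,1\}$. Successive pairs define half-open intervals $T_0,\dots,T_{m-1}$, called the *layout*.
2. On each nonempty $T_i$, place an independent sample from $Q^\circ$, with time rescaled to $T_i$ and labels raised by $in$.
3. Fill the remaining time with the running maximum, starting at $0$. Cap labels at $K-1$.
4. Read off the label at a uniform time within each of the $H$ steps.

## 4 Discussion

Uniform sampling recovers a constant number of subtasks per bit of search in the worst case. For $N\ge K$, the optimal rate is of order $h\log h$ subtasks per bit. Neither correlated nor nonmonotone guesses improve this order.

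**Limitations and Future Work.** The results are asymptotic and make no claim about the short plans tested in [1]. They concern batches fixed before scoring; given the whole loss table, dynamic programming finds the best schedule in $O(HK)$ time. The distribution $Q^\circ$ comes from a minimax argument, and an efficient explicit version remains open. So does the range $b<(\log\log K)^3$. We also allow subtasks to be skipped, and do not treat the variant that forbids empty parts.

## A Proof of Theorem 1

We first derive both bounds from two lemmas, and then prove the lemmas.

### The upper bound

Let $n=2^D$ with $D\ge2$, and let $0\le\delta\le D^{-1/2}$. Give each dyadic interval $I\subseteq[0,n)$ of length at least $2$ three independent objects.

- **A jump.** Put an atom of mass $U_I|I|/D$ at its midpoint, with $U_I$ uniform on $[0,1]$.
- **A slope.** Put the constant function $\delta g_I$ on $I$, with $g_I$ uniform on $[-1,1]$.
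- **A token**, born with probability $1/2$. A token at $I$ has mass $|I|/D$. It picks a uniform half of $I$ and becomes two tokens at that half, which continue independently. A token at a unit interval spreads its mass uniformly there.

Let $\mu$ be the measure formed by the jumps and tokens; its total mass is at most $2n$. Let $\gamma$ be the sum of the slopes, and let $S$ be an independent uniform point of $[0,n)$. At the *sites* $t=\frac12,\frac32,\dots,n-\frac12$, define
$$\Psi(t)=S+t+\mu([0,t])+\int_0^t\gamma,\qquad\psi(t)=\lfloor\Psi(t)\rfloor.$$
When $\delta=0$, the map $\psi$ is strictly increasing with values in $[0,4n)$. Write $\operatorname{hit}(\psi,w)$ for the number of sites where $\psi=w$.

**Lemma A.1.** *Put $\sigma_i=\delta\sqrt i+i/D$ and $\Lambda=\sum_{i=1}^D1/\sigma_i$. For every fixed function $w$ on the sites,*
$$\mathbb E\exp\bigl(c\operatorname{hit}(\psi,w)/\Lambda\bigr)\le2.$$

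Fix guesses $v_1,\dots,v_N$. Our random target $u$ will be constant on each of $p\in[K/12,K]$ consecutive nonempty groups of at most $2H/p$ steps. Pick a uniform step from each group, and restrict $v_j$ to these steps to obtain $w_j$. Then $\operatorname{ov}(u,v_j)$ is at most $2/p$ times the average of $\operatorname{hit}(u,w_j)$ over this choice. By Jensen's inequality, it suffices to prove, for fixed $w_j$, that
$$\mathbb E\max_j\operatorname{hit}(u,w_j)\le Cbh\log\min\{b,h\}.\tag{1}$$

*Case $b\ge\log K$.* Take $\delta=0$. Let $n$ be the largest power of two at most $K/(4b)$, and let $m=\lfloor K/(4n)\rfloor\le2b$. Concatenate $m$ independent copies of $\psi$ on successive ranges of $4n$ labels, so that $p=mn\ge K/8$. Lemma A.1 gives
$$\mathbb E\exp\bigl(c\max_j\operatorname{hit}(u,w_j)/\Lambda\bigr)\le N2^m.$$
Since $\Lambda\le Ch\log h$ and $h\le b$, Jensen's inequality gives (1).

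*Case $b<\log K$.* Let $p=n$ be the largest power of two at most $K/6$, and take $\delta=(8Db)^{-1/2}$. Splitting the sum at $i=D/b$ gives $\Lambda\le CD\log b$. Therefore $\mathbb E\max_j\operatorname{hit}(\psi,w_j)\le CbD\log b$, which has the order required in (1).

To obtain a monotone target, replace $\Psi$ by its running maximum $\Psi^*$ over sites. Call a site *bad* if $\Psi^*\ne\Psi$ there. A maximal run $t+1,\dots,t+k$ of bad sites satisfies $k+\int_t^{t+k}\gamma<0$. So there are at most $2\int_0^n(|\gamma|-\frac12)_+$ bad sites.

Hoeffding's inequality gives $\Pr(|\gamma(t)|>y)\le2e^{-4by^2}$, so the expected number of bad sites is at most $2ne^{-b}$. The bad set does not depend on $S$. Given all other variables, $\lfloor\Psi^*(t)\rfloor$ takes any fixed value with probability at most $1/n$. Thus bad sites contribute at most $2$ expected hits to all $N$ guesses together.

Finally, condition on $\int_0^n|\gamma|\le n$. This has probability at least $1/2$, because $\mathbb E|\gamma(t)|\le\delta\sqrt D\le1/2$. The target $u=\lfloor\Psi^*\rfloor+n$ then has labels in $[0,6n)$, and the conditioning at most doubles our bound. This proves (1).

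### The lower bound

**Lemma A.2.** *Let $n$ be a sufficiently large integer, let $L=\log n$, and let $r$ be an integer with $\log L\le r\le\sqrt L$. For every finite set $\mathcal F$ of nondecreasing maps $[0,n)\to\{0,\dots,n-1\}$, there is a distribution $Q^\circ$ on such maps with the following property. Each $u\in\mathcal F$ has a cost $z\in[r,Cr^2]$ and a distribution $Q_u\le e^zQ^\circ$ such that*
$$\mathbb E_{v\sim Q_u}|\{u=v\}|\ge c\,z\,L\log r.$$

We may assume that $K/b$ exceeds a large constant, since the remaining range follows from monotonicity of $V^*$ in $N$. The parameters of Algorithm 1 then satisfy the lemma's hypotheses, together with
$$h\le L\le2h,\qquad mn\le2K,\qquad Cr^2\le b/4,\qquad2^{6m}\le e^{b/2}.$$

View a target $u$ as a step function on $[0,1)$. Take the interval on which its label lies in $[in,(i+1)n)$, and round it inward to the grid $(4m)^{-1}\mathbb Z$ to obtain $T_i$. Then $\sum_i|T_i|\ge1/2$, and each nonempty $T_i$ has length at least $1/(4m)$. Let $\mathcal F$ consist of the resulting rescaled pieces of all targets, and let $Q$ be the law of Algorithm 1.

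Select the nonempty pieces of $u$ in order, for as long as their costs $z_i$ sum to at most $b/2$. Modify the algorithm to use the layout of $u$ and, on each selected piece, the distribution supplied by the lemma for that piece. There are at most $2^{6m}$ layouts, so the modified law satisfies
$$\widetilde Q\le2^{6m}e^{b/2}Q\le NQ.$$
Step 4 preserves expected overlap. Hence
$$\mathbb E_{\widetilde Q}\operatorname{ov}(u,v)\ge\frac{cL\log r}{n}\sum_{i\text{ selected}}|T_i|z_i.$$
If every piece is selected, the sum is at least $r/2$. Otherwise the selected costs total at least $b/4$, and the sum is at least $b/(16m)$. In both cases the expected overlap is at least $cbh(\log r)/K$.

Now draw $N$ samples from $Q$, and accept a sample $v$ with probability $\widetilde Q(v)/(NQ(v))$. With probability at least $1-1/e$ some sample is accepted, and the first accepted sample has law $\widetilde Q$. Since $\log r\asymp\log\min\{b,h\}$, the theorem follows. ∎

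### Proof of Lemma A.1

We bound the probability of agreement on a given set of sites, and then sum over sets.

**Agreement on a set.** Let $T=\{t_0<\dots<t_k\}$, with gaps $G_a=(t_{a-1},t_a]$. Let $J_a$ be the smallest dyadic interval containing $t_{a-1}$ and $t_a$. Its midpoint lies in $G_a$, so the $J_a$ are distinct. The *stem* of $J_a$ consists of the dyadic intervals $I\supseteq J_a$ with $I\cap T=J_a\cap T$. Different stems share no interval. Writing $i_a\in[1,D]$ for the number of intervals in the stem, we claim that
$$\Pr(\psi=w\text{ on }T)\le\frac1n\prod_{a=1}^k\frac{C_0|J_a|^{1/2}}{|G_a|^{3/2}\sigma_{i_a}}\tag{2}$$
for an absolute constant $C_0$.

The shift $S$ supplies the factor $1/n$. Agreement also forces each $\Delta_a=\Psi(t_a)-\Psi(t_{a-1})$ into a prescribed interval of length $2$.

If $|G_a|\ge4$, choose a dyadic interval $I_a\subset G_a$ of length at least $\max\{2,|G_a|/4\}$. It misses $T$, so it is on no stem. The *private variables* of gap $a$ are $U_{J_a}$ and, if defined, $g_{I_a}$. They affect no other gap. Its *stem variables* are the slopes on its stem and the births and full histories of the tokens born there.

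Condition on all variables other than $S$, the private variables and the stem variables. Then
$$\Delta_a=\text{constant}+P_a+X_a+X_a^\uparrow+X_a^\downarrow.$$
Here $P_a$ comes from the private variables and $X_a$ from the stem of $J_a$. The terms $X_a^\uparrow$ and $X_a^\downarrow$ come from stems of intervals $J_{a'}\supsetneq J_a$ and $J_{a'}\subsetneq J_a$, respectively. Intervals on the remaining stems are disjoint from $J_a$.

Put $\varepsilon_a=1+|J_a|/D+\delta|G_a|$. We need three estimates.

*(i)* We have $|P_a|\le\varepsilon_a$, and $P_a$ lies in any interval of length $2$ with probability at most $C/\varepsilon_a$. This follows from the wider of its uniform summands, and is trivial when $\varepsilon_a$ is bounded.

*(ii)* We have $|X_a^\downarrow|\le C\varepsilon_a(|J_a|/|G_a|)^{1/2}$. Indeed, each contributing interval $I$ lies strictly inside $J_a$ and contains $t_{a-1}$ or $t_a$. There are at most two of each length, and each contributes at most $|I|/D+\delta\sqrt{|I||G_a|}$. Summing over lengths gives the bound.

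*(iii)* For every interval $W$ with $|W|\ge\varepsilon_a$,
$$\Pr(X_a\in W)\le\frac{C|W|}{|G_a|\sigma_{i_a}}.$$

To prove (iii), drop the index $a$. The slope and token parts of $X$ are independent, so we may use the better of their two bounds. The slope part is $\delta|G|$ times a sum of $i$ independent uniforms. For $\delta>0$, its density is at most $C/(\delta|G|\sqrt i)$.

The token part is $(|J|/D)\sum_{j\le Y}\xi_j$, where $Y$ counts the tokens at $J$ that originate on the stem. The $\xi_j\in[0,1]$ are the fractions of their masses that end in $G$. They are iid, independent of $Y$, and have mean $|G|/|J|$.

Let $F_j$ be the $j$-th iterate of $y\mapsto(1+y^2)/2$, with $F_0(y)=y$. This is the generating function of generation $Z_j$ of a critical branching process. Since $1-F_{j+1}=(1-F_j)(1+F_j)/2$,
$$\mathbb E\,y^Y=\prod_{j=0}^{i-1}\frac{1+F_j(y)}2=\frac{1-F_i(y)}{1-y}=\sum_{q\ge0}\Pr(Z_i>q)\,y^q.$$
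The survival probabilities $x_j=\Pr(Z_j>0)$ satisfy $x_{j+1}=x_j(1-x_j/2)$, so $1/x_{j+1}\ge1/x_j+1/2$. Thus $\Pr(Y=q)\le x_i\le2/i$ for every $q$.

By Wald's identity, the partial sums of the $\xi_j$ visit an interval of length $\ell$ at most $(\ell+1)|J|/|G|$ times in expectation. Taking $\ell=|W|D/|J|\ge1$ bounds the probability for the token part by $4|W|D/(i|G|)$. This proves (iii).

By (i) and (ii), agreement forces each $X_a+X_a^\uparrow$ into a fixed interval of length $C\varepsilon_a(|J_a|/|G_a|)^{1/2}$. Reveal the stems in decreasing order of $|J_a|$. At stage $a$, the term $X_a^\uparrow$ is known and $X_a$ is independent of the past, so (iii) applies. Once all stems are revealed, the independent private variables supply a further factor $\prod_aC/\varepsilon_a$. This proves (2).

**Summing over sets.** For a nonempty set of sites $T$ in a dyadic interval $I$, let $\rho_I(T)$ be the product in (2), with stems counted only inside $I$. Let $\ell^-,\ell^+$ be the distances from $T$ to the two ends of $I$. For $\lambda>0$, define
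$$\omega_I(T)=\frac{|I|^{1/2}}{(\ell^-\ell^+)^{3/4}}\ge\frac1{|I|},\qquad\Omega_I=\sum_{\varnothing\ne T\subset I}\lambda^{|T|}\rho_I(T)\,\omega_I(T).$$

Let $J$ be the smallest dyadic interval of length at least $1$ containing $T$. If $J$ is the $q$-th of $M$ equal subintervals of $I$, then
$$\omega_I(T)\le\frac{M^{1/2}}{(q(M+1-q))^{3/4}}\,\omega_J(T).$$
By convexity, these coefficients sum over $q$ to at most $\int_0^1(y(1-y))^{-3/4}dy<8$.

For a singleton, $\omega_J(T)\le3$. Otherwise $T$ splits into nonempty sets $T',T''$ in the halves $J',J''$ of $J$. The gap $G$ between them is the sum of their distances to the midpoint, so the arithmetic–geometric mean inequality gives
$$\omega_J(T)\,|J|^{1/2}|G|^{-3/2}\le\omega_{J'}(T')\,\omega_{J''}(T'').$$
Moreover, if $M=2^{i-1}$, then
$$\rho_I(T)=C_0|J|^{1/2}|G|^{-3/2}\sigma_i^{-1}\rho_{J'}(T')\rho_{J''}(T'').$$
Summing over $q$ and $i$ yields
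$$\Omega_I\le24\lambda+8C_0\Lambda\max_{I'\subsetneq I}\Omega_{I'}^2.$$
For $\lambda=c/\Lambda$ with $c$ small, induction gives $\Omega_I\le48\lambda$. This is at most $1$, since $\Lambda\ge D/2\ge1$. Therefore
$$\mathbb E(1+\lambda)^{\operatorname{hit}(\psi,w)}=\sum_T\lambda^{|T|}\Pr(\psi=w\text{ on }T)\le1+\Omega_{[0,n)}\le2.$$
The inequality $1+\lambda\ge e^{\lambda/2}$ finishes the proof. ∎

### Proof of Lemma A.2

The main ingredient is a moment bound for an arbitrary distribution on monotone functions.

**Lemma A.3.** *Let $n,L,r$ be as in Lemma A.2. Let $(f,B)$ be a random pair taking finitely many values, where $f:[0,n)\to\{0,\dots,8n-1\}$ is nondecreasing and $B\subset[0,n)$ has measure at most $ne^{-9r}$. If $(f',B')$ is an independent copy and $A=|\{f=f'\}\setminus B|$, then*
$$\mathbb EA^{r+1}\ge(c\,rL\log r)^{r+1}.$$

Call a part of $u$ *long* if its length exceeds $\ell=e^{12r}\le n$, and let $B(u)$ be the union of the long parts. We take $Q^\circ=(Q^1+Q^2)/2$, with one component for each of two cases.

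*Targets with $|B(u)|>ne^{-9r}$.* Let $Q^1$ choose a uniform constant map. Let $Q_u$ choose its constant uniformly from $\lceil n/\ell\rceil$ labels that include all long parts. Then $Q_u\le\ell Q^1$, and the expected agreement is at least $e^{3r}/2\ge rL\log r$. So $z=12r+1$ works.

*The remaining targets.* Take any distribution on these targets, and independent samples $u,u'$ from it. Take independent copies $\psi,\psi'$ of the map in Lemma A.1, with $\delta=0$ and with $n$ rounded up to a power of two. Identify label $k$ with site $k+\frac12$. Apply Lemma A.3 to $f=\psi\circ u$, $f'=\psi'\circ u'$ and $B=B(u)$.

We next show that very large values of $A$ do not carry this moment. Condition on $u$ and $f'$. For each part of $u$ that has positive length and is not long, choose a uniform time $t_k$ in it and put $w(k)=f'(t_k)$. Define $w$ arbitrarily elsewhere. Then $A\le\ell\,\mathbb E_w\operatorname{hit}(\psi,w)$. Lemma A.1 and Jensen's inequality give
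$$\mathbb E\exp\bigl(cA/(\ell L\log L)\bigr)\le2.$$
For $M=e^{16r}\ge\ell L^4$, it follows that $\Pr(A>M)\le2e^{-L^2}$. Since $A\le e^L$, this event contributes at most $1$ to $\mathbb EA^{r+1}$.

Let $v(t)$ be the largest label $k<n$ with $\psi(k)\le f'(t)$, or $0$ if there is none. Then $v$ is nondecreasing and independent of $u$. It equals $u$ wherever $f=f'$, because $\psi$ is strictly increasing.

Thus every distribution on targets has a response $v$ with a large truncated moment. There are finitely many targets, so the minimax theorem gives one distribution $Q^2$ such that every remaining target satisfies
$$\mathbb E_{v\sim Q^2}\min\{|\{u=v\}|,M\}^{r+1}\ge a^{r+1},\qquad a=c\,rL\log r\ge1.$$
For each such target, some integer $0\le k\le16r+1$ satisfies
$$Q^2\bigl(|\{u=v\}|>e^{k-1}a\bigr)\ge e^{-2(k+1)(r+1)}.$$
Otherwise the truncated moment would be at most
$$a^{r+1}\Bigl(e^{-(r+1)}+\sum_{k\ge0}e^{-(k+2)(r+1)}\Bigr)<a^{r+1}.$$

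Let $Q_u$ be $Q^2$ conditioned on that event, and put $z=2(k+1)(r+1)+1\le Cr^2$. The agreement is at least $e^{k-1}a\ge(k+1)a/e\ge c\,zL\log r$. ∎

### Proof of Lemma A.3

Extend $f$ by $f(t+n)=f(t)+8n$, do the same for $f'$, and extend $B$ periodically.

**Choosing a scale.** For fixed $f$, define
$$s(t,d)=\frac{f(t+d)-f(t)}d,\qquad\Phi(d)=\frac1n\int_0^ne^{-rs(t,d)}dt.$$
The slope $s(\cdot,d)$ is nonnegative and periodic with mean $8$. Hence $e^{-8r}\le\Phi\le1$.

Let $d_*$ maximize the continuous function $\Phi(d)d^{16r/L}$ on $[1,n]$. Its value at $n$ is $e^{8r}$, so $d_*\ge\sqrt n$. By pigeonhole, there is a deterministic $R\in[\sqrt n,n]$ such that $R\le d_*\le eR$ with probability at least $1/L$. Call such $f$ *good*.

Put
$$\kappa(d)=\frac1r+\frac{\log(R/d)}L.$$
Fix gaps $d_1,\dots,d_r\in[L,R/L^2]$, with partial sums $o_0=0,o_1,\dots,o_r$. Then $o_r\le R/L$ and $d_i\kappa(d_i)\ge1$.

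**The gaps have similar slopes.** Fix a good $f$. Draw $t\in[0,n)$ with density proportional to $e^{-rs(t,d_*)}$, and put $\theta=s(t,d_*)$. Since the weight decreases with the slope, $\mathbb E\theta\le8$.

Let $y=t+\tau$, with $\tau$ independent and uniform on $[0,(1-1/L)d_*]$. Modulo $n$, the density of $y$ is at most $e^{8r}/n$. For $s_i=s(y+o_{i-1},d_i)$, periodicity and the choice of $d_*$ give
$$\mathbb Ee^{r(\theta-s_i)}=\frac{\Phi(d_i)}{\Phi(d_*)}\le(d_*/d_i)^{16r/L}.$$
Jensen's inequality and $e^{x_+}\le1+e^x$ now give $\mathbb E(\theta-s_i)_+\le C\kappa(d_i)$.

For every $\tau$, the $i$-th gap lies in $[t,t+d_*]$. Each point of this interval is covered by the gap for a set of $\tau$ of measure at most $d_i$. Therefore $\mathbb E[s_i\mid t]\le\theta/(1-1/L)$, and so $\mathbb E(s_i-\theta)\le C/L$. Combining the two estimates,
$$\mathbb E|s_i-\theta|=\mathbb E(s_i-\theta)+2\,\mathbb E(\theta-s_i)_+\le C\kappa(d_i).$$

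**Few increment vectors are likely.** Each of the following conditions fails with probability at most $1/4$:

- $\theta\le32$;
- $\sum_i|s_i-\theta|/\kappa(d_i)\le Cr$;
- no point $y+o_i$ lies in $B$.

The first two follow from Markov's inequality. The third fails with probability at most $(r+1)e^{8r}e^{-9r}$.

When all three hold, round $\theta$ down to a multiple of $1/r$. Since $\kappa(d_i)\ge1/r$, the integer vector $(d_is_i)_i$ belongs to
$$\mathcal Z=\Bigl\{\nu\in\mathbb Z^r:\ \sum_i\frac{|\nu_i-\theta'd_i|}{d_i\kappa(d_i)}\le C_1r\ \text{ for some }\theta'\in\{0,\tfrac1r,\dots,32\}\Bigr\},$$
where $C_1$ is absolute. This set does not depend on $f$. Bounding its indicator by an exponential and summing geometric series gives
$$\#\mathcal Z\le(32r+1)e^{C_1r}\prod_i\bigl(2+2d_i\kappa(d_i)\bigr)\le C^r\prod_id_i\kappa(d_i).$$

**Counting collisions.** For deterministic $y\in[0,n)$, let $E_y$ be the event that the increments of $f$ along the points $y+o_i$ lie in $\mathcal Z$ and that none of these points lies in $B$. The density bound on the tilted point gives
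$$\frac1n\int_0^n\Pr(E_y)\,dy\ge\frac{e^{-8r}}{4L}\ge e^{-10r}.$$
On $E_y$, the vector $(f(y+o_i))_{i=0}^r$ takes at most $8n\,\#\mathcal Z$ values. Apply Cauchy–Schwarz first over these values and then over $y$:
$$\int_0^n\Pr\bigl(y+o_i\in\{f=f'\}\setminus B\text{ for all }i\bigr)\,dy\ge\frac{e^{-20r}}{8\,\#\mathcal Z}\ge\prod_{i=1}^r\frac c{d_i\kappa(d_i)}.$$

Now integrate over the gaps. For each first point $y$, the increasing $r$-tuples in $(y,y+n)$ that lie in $\{f=f'\}\setminus B$ have measure $A^r/r!$. Hence
$$\frac{\mathbb EA^{r+1}}{r!}\ge\Bigl(c\int_L^{R/L^2}\frac{dx}{x\,\kappa(x)}\Bigr)^r=\Bigl(cL\log\frac{\kappa(L)}{\kappa(R/L^2)}\Bigr)^r.$$
For large $n$ we have $\kappa(L)\ge1/3$ and $\kappa(R/L^2)\le2/r$. Thus $\mathbb EA^{r+1}\ge(c\,rL\log r)^r$. Finally, $rL\log r\le e^{3r}$, so decreasing $c$ raises the exponent to $r+1$. ∎

## B Proof of Theorem 2

We use three facts about a uniform schedule $v$.

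**(a) Rows have typical durations.** Suppose $H\ge K/2$ and $1\le M\le K$. Divide the labels into consecutive *rows* with sizes in $[M,2M]$. Call $v$ *regular* if, in each row of size $M'$, it spends between $\frac23M'H/K$ and $\frac43M'H/K$ steps. Then $v$ is regular except with probability $CKe^{-cM}$.

To see this, generate $v$ by interleaving $K-1$ cuts and $H$ steps, all iid uniform on $[0,1]$. A row occupies an interval distributed as the sum of $M'$ out of $K$ iid exponentials, divided by their total. Given that interval, its number of steps is binomial. Chernoff bounds for these variables and a union bound prove the claim.

**(b) Some row contains the target.** For regular $v$ and any $u$, there is a row that contains $u$ throughout the time $v$ spends there. Take the first row whose top label $u$ does not exceed during that time; the last row qualifies. If there is a preceding row, $u$ has already passed it.

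**(c) Following a target.** With $M'\ge2$ labels and any number $H'$ of steps, $v$ agrees with a given schedule on half the steps with probability at least $56^{-M'}$.

If $H'<4M'$, there are at most $32^{M'}$ schedules, and the claim follows. Otherwise divide the steps into $4M'$ consecutive cells with sizes between $H'/(8M')$ and $H'/(2M')$. Assign each of the target's $M'-1$ cuts to the cell of the next step, or to the last cell if no step follows.

Move the cuts one at a time to a nearest unused cell, placing each immediately before any step of that cell. No cut starts in or crosses a cell that stays unused. So at least half the steps keep their labels. This produces at least $(H'/(8M'))^{M'-1}$ schedules out of $\binom{H'+M'-1}{M'-1}\le(7H'/M')^{M'-1}$, which proves (c).

Since $K\le N$, we can choose an absolute $C_2$ so that the failure probability in (a) is at most $N^{-2}$ for $M=\lceil C_2b\rceil$. We may assume $M\le K$. Otherwise the upper bound is trivial, and the lower bound follows by decreasing $N$.

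*Upper bound.* Take $u(t)=\lfloor K(t-1)/(2H)\rfloor$. Suppose the agreements between $u$ and a regular $v$ span $s$ steps. The rows that $v$ visits during this span contain at most $Ks/(2H)+6M$ labels. Regularity gives $s\le\frac43(s/2+6MH/K)$, so $s\le24MH/K$. Hence
$$V(\mathrm{Unif})\le24M/K+1/N\le Cb/K.$$

*Lower bound.* Fix $u$, condition on regular row durations, and select a row by (b). Inside it, $v$ is still uniform. Apply (a) and (b) again within this row, now with $M=\lfloor b/10\rfloor$. The second failure probability is at most $Cbe^{-cb}\le1/2$.

With probability at least $1/4$, we obtain a row with at most $b/5$ labels and at least $cbH/K$ steps. It contains $u$ during those steps, and $v$ is uniform within it. By (c), one sample has overlap at least $cb/K$ with probability at least $56^{-b/5}/4\ge1/N$. One of $N$ samples therefore does so with probability at least $1-1/e$. ∎

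## C Proof of Corollary 3

Put $b_0=\alpha K/(\log(1/\alpha)\log\log(1/\alpha))$. In the stated range, $b_0/\log K\to\infty$ uniformly as $K\to\infty$.

Take $N=\lfloor e^{cb_0}\rfloor$ with $c$ small. The upper bound of Theorem 1 is then below $\alpha$. It applies to any fixed list, so no family of this size suffices.

Conversely, take $N=\lceil e^{Cb_0}\rceil$ with $C$ large. If $\alpha$ is below a sufficiently small absolute constant, Theorem 1 gives a distribution with $V(Q)\ge2\alpha$. A batch of $N$ samples then reaches overlap $\alpha$ with any given target with probability at least $\alpha\ge1/K$. There are fewer than $4^K$ targets, so $2K^2$ batches cover them all with positive probability. Their total size is $e^{O(b_0)}$. For larger $\alpha$ we have $b_0\asymp K$, and the family of all schedules suffices. ∎
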